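# The stationary ARHD processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional autoregressions are often fitted to consecutive pieces of one trajectory. We ask which stationary processes yield such a model when they are cut in this way. In $L^2$, and in the Sobolev space of the ARHD model, no process with nondegenerate innovations does. In $C^r$ the innovations must be Gaussian. The models on $C^r$ with a compact autoregression map, linear or not, are exactly the stationary solutions of a family of stochastic delay equations whose nonlinear terms act at a single lag.

## 1 Introduction

A common way to forecast a process $(\xi(t),t\in\mathbb R)$ over a whole interval is to cut its path into curves
$$X_{i+1}(t)=\xi(i+t),\qquad 0\le t\le 1,\quad i\in\mathbb Z,$$
and to regress each curve on the previous one. This leads to the ARH model of Bosq (2000), to its analogue in $C[0,1]$ (Pumo (1998)), and to the ARHD model of Mas and Pumo (2007):
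$$X_{i+1}=\phi(X_i)+\Psi(X_i')+\varepsilon_{i+1}.\tag{1}$$
Here the curves belong to the Sobolev space $W^{2,1}$ and $\phi,\Psi$ are compact operators. See Mas and Roche (2026) for minimax prediction in linear functional autoregression, and Suzuki and Terada (2026) for nonlinear models.

When the curves of an autoregression are put end to end, the law of the resulting process is invariant under integer shifts. The example simulated by Mas and Pumo, Wong's process, is invariant under all shifts. *Which stationary processes are ARHD processes?*

The example itself calls for care. Its operator involves $x\mapsto x'(1)$, which is continuous on $C^1$ but not on $W^{2,1}$. We show that this cannot be avoided: $W^{2,1}$ carries no stationary example, even with a nonlinear continuous map in place of $\phi$ and $\Psi$. On $C^1$ we find all the examples with a compact map. They are the stationary solutions of
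$$d\Big[\xi'(t)+\int_0^1k(s)\xi'(t-s)\,ds-a\big(\xi(t-1)\big)\Big]=b\big(\xi(t-1),\xi'(t-1)\big)\,dt+\sigma\,dB(t),\tag{2}$$
where $k$ is integrable and $B$ is a Brownian motion. We assume neither Gaussianity nor moments. In the linear case, stationarity forces $\xi$ to be Gaussian with a spectral density of order $\lambda^{-4}$, like Wong's process.

The closest earlier results assume Gaussianity. Doob (1944) described the stationary Gaussian processes which become Markov when finitely many derivatives are added to the state; see also Brown et al. (2014). Levinson and McKean (1964) and Dym and McKean (1976) related prediction from a bounded part of the past to entire functions of exponential type, with no continuity requirement on the predictor. Gushchin and Küchler (2000) and Basse-O'Connor et al. (2017) go in the opposite direction, from a linear delay equation to its stationary solution. The survey of Mas and Pumo (2009, Section 3.1.1) presents the Ornstein–Uhlenbeck and Wong examples and calls for general links between functional autoregressions and stochastic differential equations. We know of no earlier classification.

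Section 2 sets out the assumptions and Section 3 derives a delay equation from them. Sections 4 and 5 treat Sobolev spaces and $C^r$ respectively. Examples are given in Section 6, and the proofs are collected in Section 7.

## 2 The model

Let $r\ge0$ be an integer and $1\le p<\infty$, with conjugate exponent $q$. The space $E$ is either $C^r[0,1]$ or the space $W^{p,r}$ of functions with $r$ derivatives in $L^p[0,1]$. A *path* is a function on $\mathbb R$ which belongs locally to $E$. We write $\mathcal F_s$ for the $\sigma$-field generated by $\xi$ on $(-\infty,s]$. The assumptions are:

**H1.** $\xi$ is a random path whose law is invariant under all real shifts.

**H2.** $X_{i+1}=F(X_i)+\varepsilon_{i+1}$, where $\varepsilon_{i+1}$ is independent of $\mathcal F_i$ and is not almost surely constant.

**H3.** $F:E\to E$ is continuous.

**H4.** $F$ maps bounded sets to relatively compact sets.

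Model (1) corresponds to $F=\phi+\Psi D$, where $Dx=x'$. This map satisfies H3 and H4.

A Brownian motion is always standard and indexed by $\mathbb R$, and its increments after any time $s$ are independent of $\mathcal F_s$. We set $[z]_s^t=z(t)-z(s)$ and $\mu*z(t)=\int z(t-s)\,\mu(ds)$.

**Definition 2.1.** An *additive functional* is a real function $N(x;s,t)$ of a path $x$ and of times $s\le t$ which is jointly continuous, depends only on $x|_{[s,t]}$, and satisfies
$$N(x;s,t)+N(x;t,u)=N(x;s,u),\qquad N(x(\cdot+h);s,t)=N(x;s+h,t+h).$$
When $E=C^r$, it is *regular* if for every $R$
$$\lim_{h\to0}\ \sup\big\{|N(x;0,h)|:\ |x|,\dots,|x^{(r)}|\le R\text{ on }[0,h]\big\}=0 .$$

The basic example is $\int_s^tb(x,\dots,x^{(r)})\,du$ with $b$ continuous.

## 3 Delay representation of the process

**Theorem 3.1.** *Under H1–H3, $\varepsilon_1$ is Gaussian and the support of $X_0$ is $E$. There exist a finite signed measure $\mu$ on $[0,1)$, an additive functional $N$ and a Brownian motion $B$ such that*
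$$\big[\mu*\xi^{(r)}\big]_s^t=N(\xi;s-1,t-1)+B(t)-B(s),\qquad s\le t.\tag{3}$$
*If $E=W^{p,r}$, then $\mu$ has a density in $L^q$.*

Thus all lags shorter than the length of the curves act linearly.

**Remark 3.1.** Assumption H3 cannot be dropped. If the equation of Section 6.1 is driven by a Poisson process, H1 and H2 hold in $W^{2,1}$ with a measurable $F$, but the innovations are not Gaussian.

## 4 The Sobolev setting

**Theorem 4.1.** *Let $E=W^{p,r}$. There exists a process satisfying H1–H3 if and only if $p>2$. For no $p$ does a process satisfy H1–H4.*

The ARH model on $L^2$ and the ARHD model on $W^{2,1}$ therefore lie exactly on the boundary, and both are excluded. This does not affect their use for seasonal data, where only integer shifts preserve the law.

**Remark 4.1.** For a bounded linear operator $A$ on $W^{2,r}$, the obstruction is of second order. Let $\xi$ be centered, weakly stationary, and $r$ times continuously differentiable in mean square. Suppose only that the innovations are uncorrelated with the past.

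Let $v(t)$ be the sum over $j\le r$ of the mean square errors of linear prediction of $\xi^{(j)}$ at horizon $t$. It is nondecreasing and $v(0+)=0$. The forecasts of the curve $\xi(u+\cdot)$ made at times $u$ and $0$ differ by $A$ applied to the error made at time $0$ on $\xi(u-1+\cdot)$. Hence
$$\int_0^1\big(v(t+u)-v(t)\big)dt\le\|A\|^2\int_0^uv(t)\,dt .$$
This gives $v(1)\le(1+\|A\|^2)v(u)$. Letting $u\to0$ shows that the innovations vanish.

## 5 Classification on $C^r$

### 5.1 The equation

The next theorem is the main result.

**Theorem 5.1.** *Let $E=C^r[0,1]$ and assume H1. Then H2–H4 hold for some $F$ if and only if there exist $\sigma>0$, $k\in L^1[0,1]$, a regular additive functional $N$ and a Brownian motion $B$ such that*
$$\big[\xi^{(r)}+k*\xi^{(r)}\big]_s^t=N(\xi;s-1,t-1)+\sigma\big(B(t)-B(s)\big),\qquad s\le t.\tag{4}$$

For continuous curves and for the ARHD setting, $N$ can be written explicitly.

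**Proposition 5.1.** *For $r=0$, the regular additive functionals are the integrals $\int_s^tb(x(u))\,du$ with $b$ continuous. For $r=1$, they are the functionals*
$$N(x;s,t)=a(x(t))-a(x(s))+\int_s^tb\big(x(u),x'(u)\big)\,du,$$
*where $a$ is continuous and $b(y,v)$ is Borel, locally bounded, continuous in $v$, and jointly continuous at every point $(y,0)$.*

So (4) is equation (2) when $r=1$.

### 5.2 Identifiability

**Proposition 5.2.** *The law of $\xi$ determines $(\sigma,k,N)$. The covariance of the innovations alone determines $(\sigma,k)$.*

### 5.3 The linear model

For $k\in L^1[0,1]$ and real numbers $b_0,\dots,b_r$, set
$$\chi(z)=z^{r+1}\Big(1+\int_0^1k(s)e^{-zs}ds\Big)-e^{-z}\sum_{j=0}^rb_jz^j .$$

**Theorem 5.2.** *The processes which satisfy H1–H4 on $C^r[0,1]$ with a linear map $F=A$ are exactly the stationary Gaussian processes with spectral density*
$$f(\lambda)=\frac{\sigma^2}{2\pi|\chi(i\lambda)|^2},$$
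*where $\sigma>0$ and $\chi$ has no zero in $\{\operatorname{Re}z\ge0\}$. The spectral radius of $A$ is then smaller than one.*

**Remark 5.1.** By the Riemann–Lebesgue lemma, $f(\lambda)\sim\sigma^2\lambda^{-2r-2}/2\pi$, so the state space fixes the smoothness of the process. Moreover, the operator and the noise are not separate parameters. In a stationary ARHD process on $C^1$, the operator $\phi+\Psi D$ is determined by the covariance of the innovations and the two numbers $b_0,b_1$.

**Remark 5.2.** We do not determine which measures $\mu$ can occur in (3) when H4 fails, and we give no integral formula for $N$ when $r\ge2$. The first question is related to the well-posedness of neutral equations; see Kappel and Zhang (1986).

## 6 Examples

### 6.1 Wong process

Wong's process $w$ is the stationary solution of
$$dw'=-\big(\tfrac4{\sqrt3}w'+w\big)dt+\sigma\,dB,\qquad\sigma^2=8/\sqrt3 .$$
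Integration by parts puts this equation in the form (2), with
$$k(s)=\tfrac4{\sqrt3}+s,\qquad a=0,\qquad b(y,v)=-y-\big(1+\tfrac4{\sqrt3}\big)v .$$

### 6.2 A nonlinear example

Let $c(t)=\frac{\sqrt3}2(e^{-t/\sqrt3}-e^{-\sqrt3t})$, and let $H:\mathbb R^2\to\mathbb R$ be bounded with a small Lipschitz constant. By the contraction principle,
$$\xi(t)=w(t)+\int_0^\infty c(s)\,H\big(\xi(t-s-1),\xi'(t-s-1)\big)\,ds$$
has a unique solution with $\xi-w$ bounded in $C^1(\mathbb R)$. It is stationary and adapted to the past of $w$. It satisfies H2–H4 with
$$F(x)(t)=A(x)(t)+\int_0^tc(t-s)H\big(x(s),x'(s)\big)\,ds,$$
where $A$ is the operator of Wong's process.

### 6.3 An example in $W^{p,r}$ for $p>2$

Fix $\gamma\in(\frac12,1-\frac1p)$. Consider the driftless subordinator with Lévy density $\Pi(s)=\gamma s^{-1-\gamma}1_{\{s<1\}}$, killed at rate one. Its Laplace exponent is
$$1+\int_0^1(1-e^{-zs})\Pi(s)\,ds=z\int_0^1s^{-\gamma}e^{-zs}ds+e^{-z}.$$
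At $z=i\lambda$ the real part is at least a constant times $(1+|\lambda|)^\gamma$. Hence the potential measure has a density $g\in L^2(\mathbb R_+)$. The second expression gives $s^{-\gamma}*g=1$ on $(0,1)$, so $g(s)=\pi^{-1}\sin(\pi\gamma)s^{\gamma-1}$ there.

A driftless subordinator crosses a fixed level by a jump, and the law of its overshoot is given by the compensation formula (Bertoin (1996), Chapter III). At level $t\le1$ this law has the defective density
$$\nu_t(s)=\int_0^tg(v)\Pi(t-v+s)\,dv\le\frac{\sin\pi\gamma}{\pi}\,\frac{t^\gamma}{s^\gamma(t+s)},\qquad0<s<1 .$$
The bound is the prediction kernel of a fractional Brownian motion (Nuzman and Poor (2000)). It is homogeneous of degree $-1$, and $\int_0^\infty s^{-\gamma-1/p}(1+s)^{-1}ds<\infty$. By Minkowski's inequality it defines a bounded operator on $L^p$.

The strong Markov property gives $g(t+\cdot)=\nu_t*g$ on $\mathbb R_+$. Therefore $\zeta(t)=\int_{-\infty}^tg(t-s)\,dB(s)$ satisfies
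$$\zeta(t)=\int_0^1\nu_t(s)\zeta(-s)\,ds+\int_0^tg(t-s)\,dB(s),\qquad 0<t\le1,$$
and H1–H3 hold in $L^p$.

For $r\ge1$, take the stationary solution of $(1+D)^r\xi=\zeta$. Its predictor applies $(1+D)^r$, then the operator above, and then solves a linear differential equation starting from the last observed values of $\xi,\dots,\xi^{(r-1)}$. This predictor is bounded on $W^{p,r}$.

## 7 Proofs

We use three classical results.

* **Lévy's theorem.** A real process starting from $0$, with continuous paths and independent increments, is Gaussian (Kallenberg (2002), Chapter 13).
* **Titchmarsh's convolution theorem.** If a finite measure $\nu$ and an integrable function $z$, both carried by $[0,1]$, satisfy $\nu*z=0$ on $[0,1]$, then $\inf\operatorname{supp}\nu+\inf\operatorname{supp}z\ge1$.
* **The Cameron–Martin theorem.** The support of a centered Gaussian measure on a separable Banach space is the closure of its Cameron–Martin space. Translation by an element of this space preserves null sets and changes each measurable linear functional by a constant (Bogachev (1998)).

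Let $Jx(t)$ be the vector of derivatives of $x$ at $t$ of orders $0,\dots,r$ if $E=C^r$, and of orders $0,\dots,r-1$ if $E=W^{p,r}$. Two pieces of path can be joined at $t$ exactly when these vectors agree.

Set $Z=\{y\in E:Jy(0)=0\}$, and extend its elements by zero to negative times. The shifts $\tau_uy=y(\cdot-u)$ form a strongly continuous semigroup on $Z$, with $\tau_1=0$. By the Riesz representation theorem, every continuous linear form on $Z$ can be written
$$y\mapsto\nu*y^{(r)}(1),\tag{5}$$
where $\nu$ is a finite signed measure on $[0,1)$. In the Sobolev case $\nu$ has a density in $L^q$.

For a path $x$ and real $u$, put $x_u=x(u-1+\cdot)\in E$. Put also $X_u=\xi_u$ and $\varepsilon_{u+1}=X_{u+1}-F(X_u)$. By H1 and H2, $\varepsilon_{u+1}$ is independent of $\mathcal F_u$ and has the law of $\varepsilon:=\varepsilon_1$. By H3 it is continuous in $u$.

The vector $J\varepsilon(0)=JX_0(1)-JF(X_0)(0)$ is $\mathcal F_0$-measurable and independent of $\mathcal F_0$, hence constant. After moving a polynomial from $\varepsilon$ to $F$, we may assume that $\varepsilon\in Z$.

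Theorem 3.1 rests on three lemmas, in which H1–H3 are assumed.

**Lemma 7.1.** *The innovation $\varepsilon$ is Gaussian.*

**Proof:** For $0\le u\le1$ let $M_u=\varepsilon-\tau_u\varepsilon_{u+1}$. This is a continuous $Z$-valued process with $M_0=0$ and $M_1=\varepsilon$. It is adapted, because
$$M_u=\varepsilon\ \text{ on }[0,u],\qquad M_u(t)=F(X_u)(t-u)-F(X_0)(t)\ \text{ on }[u,1].\tag{6}$$
So the conditional law of $\varepsilon$ given $\mathcal F_u$ is the law of $\tau_u\varepsilon$ translated by $M_u$.

Now $\mathcal F_u$ is generated by $\mathcal F_0$ and $\varepsilon|_{[0,u]}$, and $\varepsilon$ is independent of $\mathcal F_0$. This conditional law is therefore a function of $\varepsilon|_{[0,u]}$ alone. The map sending a vector to the corresponding translate of a probability measure is continuous and injective, so it has a Borel inverse. Hence $M_u$ is a function of $\varepsilon|_{[0,u]}$, and in particular it is independent of $\mathcal F_0$.

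By stationarity,
$$M_u-M_s=\tau_s(\varepsilon_{s+1}-\tau_{u-s}\varepsilon_{u+1})$$
is independent of $\mathcal F_s$ for $s\le u$. It remains to apply Lévy's theorem to $\ell(M_u)$ for each continuous linear form $\ell$. ∎

From now on the mean of $\varepsilon$ is included in $F$, and we write $\eta=\varepsilon^{(r)}$. Then
$$M_u=\mathbb E(\varepsilon\mid\mathcal F_u)=\mathbb E\big(\varepsilon\mid\varepsilon|_{[0,u]}\big).$$
For $0\le u-s\le1$, let $\mathcal G_{s,u}$ be the closed Gaussian space spanned by the linear functionals of $\varepsilon_{s+1}|_{[0,u-s]}$. Its elements are centered, $\mathcal F_u$-measurable and independent of $\mathcal F_s$. Gaussian conditioning is linear, so the linear functionals of $M_u$ belong to $\mathcal G_{0,u}$. Since $\tau_s\varepsilon_{s+1}=\varepsilon-M_s$, we get
$$\mathcal G_{s,u}\subset\mathcal G_{0,u},\qquad0\le s\le u\le1.\tag{7}$$

**Lemma 7.2.** *The support of $\varepsilon$ is $Z$, and the support of $X_0$ is $E$.*

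**Proof:** Suppose that a nonzero form $\ell$, written as in (5), vanishes almost surely at $\varepsilon$. Then
$$\ell(\tau_u\varepsilon_{u+1})=\ell(\varepsilon)-\mathbb E(\ell(\varepsilon)\mid\mathcal F_u)=0.$$
Thus $\ell(\tau_u\varepsilon)=0$ for all $u$, that is, $\nu*\eta=0$ on $[0,1]$. By Titchmarsh's theorem $\varepsilon$ vanishes on $[0,h]$, where $h=1-\inf\operatorname{supp}\nu>0$. Then $M_h=0$, so $\varepsilon$ has the law of $\tau_h\varepsilon$. Iterating gives $\varepsilon=0$, contrary to H2. This proves the first claim.

It follows that the support of $X_1=F(X_0)+\varepsilon$ is invariant under translation by $Z$. Hence $JX_1(1)$ has full support. So does $JX_1(0)=JX_0(1)$, which has the same law. The support of $X_1$ is thus closed, invariant under $Z$, and has dense image in $E/Z$. It must equal $E$. ∎

By continuity, $JF(x)(0)=Jx(1)$ for every $x\in E$. Let $\bar x$ be the path on $[-1,1]$ consisting of $x$ followed by $F(x)$. On that interval $\xi=\bar X_0+\varepsilon$, so $\xi|_{[-1,1]}$ also has full support.

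Next we express a Brownian motion as a continuous function of the path. The construction is a martingale of Dynkin type, in the spirit of Kurtz (1975). For $\psi\in C_c^\infty(0,1)$, write $\langle\psi,x\rangle=\int_0^1\psi x$ and set
$$\Phi(x;s,u)=\langle\psi,F(x_u)\rangle-\langle\psi,F(x_s)\rangle+\int_s^u\langle\psi',F(x_v)\rangle\,dv .$$
This quantity is jointly continuous, additive in the interval and shift invariant. It depends only on $x|_{[s-1,u]}$.

**Lemma 7.3.** *For a suitable $\psi$, $\Phi(\xi;s,u)=B(u)-B(s)$, where $B$ is a Brownian motion. Moreover $\Phi(\xi;0,u)\in\mathcal G_{0,u}$ for $u\le1$.*

**Proof:** Let $\psi$ be supported in $(0,1-h)$ and let $u\le h$. Insert (6) in the definition of $\Phi$. The terms containing $F(X_0)$ cancel, which leaves
$$\Phi(\xi;0,u)=\langle\psi(\cdot-u),M_u\rangle+\int_0^u\langle\psi'(\cdot-v),M_v\rangle\,dv\ \in\ \mathcal G_{0,u}.$$
By stationarity and additivity, the $\Phi(\xi;s,u)$ are the increments of a constant multiple of a Brownian motion. The last claim of the lemma follows from (7).

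It remains to show that this constant is not zero for every $\psi$. If it were, separability would give, almost surely and for all $\psi$ at once,
$$\frac d{dv}\langle\psi,F(X_v)\rangle=-\langle\psi',F(X_v)\rangle .$$
For $\psi$ supported in $(u,1)$, the function $v\mapsto\langle\psi(\cdot+v),F(X_v)\rangle$ would then be constant on $[0,u]$. By (6), $M_u$ would vanish on $(u,1)$. So $\int_0^u\varepsilon=\int_0^1M_u$ would be a continuous martingale of finite variation, and $\varepsilon=0$. This contradicts H2. ∎

**Proof of Theorem 3.1:** The first assertions are Lemmas 7.1 and 7.2. Fix $\psi$ as in Lemma 7.3 and take $B(0)=0$.

The variable $\Phi(\bar X_0+\varepsilon;0,1)$ is a measurable linear functional of $\varepsilon$. For $y$ in the Cameron–Martin space of $\varepsilon$, the difference
$$\Phi(x+y;0,1)-\Phi(x;0,1)$$
therefore equals a constant $\ell(y)$ for almost every $x$ under the law of $\xi|_{[-1,1]}$. By continuity and full support, this holds for every $x$. By density it extends to every $y\in Z$. The map $\ell$ is continuous and additive on $Z$, hence linear. Let $\mu$ represent it as in (5).

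Suppose that $0\le u-s\le1$ and that the path $y$ vanishes on $(-\infty,u-1]$. Write
$$\Phi(\cdot;s,u)=\Phi(\cdot;u-1,u)-\Phi(\cdot;s-1,s)+\Phi(\cdot;s-1,u-1).$$
Adding $y$ to the path changes the three functionals on the right by $\mu*y^{(r)}(u)$, $\mu*y^{(r)}(s)$ and $0$. Thus
$$\Phi(x+y;s,u)-\Phi(x;s,u)=\big[\mu*y^{(r)}\big]_s^u.\tag{8}$$
Define
$$N(x;s-1,u-1)=\big[\mu*x^{(r)}\big]_s^u-\Phi(x;s,u).$$
This does not involve $x$ before time $s-1$. By (8) and additivity, it does not involve $x$ after time $u-1$ either. So $N$ is an additive functional, and (3) holds. ∎

We record two consequences of this proof. By (8),
$$B(u)=\Phi(\bar X_0;0,u)+\mu*\eta(u),\qquad 0\le u\le 1.$$
The term $\Phi(\bar X_0;0,u)$ is $\mathcal F_0$-measurable, while the other two belong to $\mathcal G_{0,1}$. It therefore vanishes. Using full support again, we obtain
$$\mu*\eta(u)=B(u),\qquad\big[\mu*\bar x^{(r)}\big]_0^u=N(x;0,u),\qquad x\in E,\ 0\le u\le1.\tag{9}$$
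In particular $\mu\ne0$.

Now let $y\in E$ vanish on $[0,h]$, and set $\theta(s)=y^{(r)}(1-s)$ and $z=(F(y)-F(0))^{(r)}$. Since $N(y;0,h)=N(0;0,h)$, subtracting the two instances of (9) gives
$$\int_{[0,h)}z(h-s)\,\mu(ds)+\int_{[h,1)}\theta(s-h)\,\mu(ds)-\int_{[0,1)}\theta\,d\mu=0.\tag{10}$$

**Proof of Theorem 4.1:** Existence for $p>2$ was shown in Section 6.3. Assume H1–H3, let $k\in L^q$ be the density of $\mu$, and put $m(h)=\|k\|_{L^q(0,h)}$.

On $[u,u+h]\subset[0,1]$, the process $\eta$ is a shifted copy of $\eta|_{[0,h]}$ plus an independent centered term. By Jensen's inequality,
$$\mathbb E\int_0^h|\eta|^p\le\mathbb E\int_u^{u+h}|\eta|^p.$$
Summing over disjoint intervals gives $\mathbb E\int_0^h|\eta|^p=O(h)$. Hölder's inequality, applied to $B(h)=k*\eta(h)$, then yields a constant $c>0$ such that
$$m(h)\ge c\,h^{1/2-1/p}.\tag{11}$$
For $p<2$ this contradicts the boundedness of $m$. For $p=2$ it contradicts $m(h)\to0$.

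Let $p>2$ and assume H4. In (10), $\theta$ may be any element of the unit ball of $L^p(0,1-h)$. The corresponding functions $z$ lie in a fixed compact subset of $L^p$. Hence $\|z\|_{L^p(0,h)}\le\omega(h)$, where $\omega(h)\to0$. Taking the supremum over $\theta$ gives
$$\|k(\cdot+h)-k\|_{L^q(0,1-h)}\le\omega(h)m(h).$$
It follows that $m(2h)^q\ge(2-o(1))m(h)^q$, so $m(2^{-n})\le2^{-n(1/q-o(1))}$. Since $1/q>1/2-1/p$, this contradicts (11). ∎

**Proof of Theorem 5.1:** *Necessity.* In (10), $\theta$ may be any continuous function bounded by one and vanishing on $[1-h,1]$. We have $z(0)=\theta(0)$. By H4 and Ascoli's theorem, $|z-\theta(0)|\le\omega(h)$ on $[0,h]$, where $\omega(h)\to0$. Replace $z$ by $\theta(0)$ in (10) and take the supremum over $\theta$. This gives
$$\big|\mu((0,h])\big|+\big|\mu(\cdot+h)-\mu\big|\big((0,1-h)\big)\le\omega(h)\,|\mu|\big([0,h)\big).\tag{12}$$
As in Plessner's classical criterion, average the translates of $\mu$ over small $h$. On compact subsets of $(0,1)$, this exhibits $\mu$ as a limit in total variation of absolutely continuous measures. Hence $\mu=c\,\delta_0+k(s)\,ds$ with $k\in L^1$.

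Suppose that $c=0$, and put $m(h)=\int_0^h|k|$. Let $t_0\in(0,1)$ be a Lebesgue point of $|k|$. For small $h$, (12) gives
$$m(h)-\int_{t_0}^{t_0+h}|k|=\int_0^{t_0}\big(|k(s)|-|k(s+h)|\big)ds\le\omega(h)m(h).$$
So $m(h)=O(h)$, and both terms on the left of (12) are $o(h)$. The second term shows that $k$ is constant, and the first that this constant is zero. This contradicts $\mu\ne0$.

Dividing (3) by $c$, and changing the sign of $B$ if necessary, we obtain (4). With this normalization, (9) reads
$$N(x;0,h)=\big[\bar x^{(r)}+k*\bar x^{(r)}\big]_0^h.$$
This tends to zero uniformly on bounded subsets of $E$, by H4 and the continuity of translations in $L^1$. A function on $[0,h]$ extends to $[0,1]$ by its Taylor polynomial, with a comparable norm. So $N$ is regular.

*Sufficiency.* The Volterra operator $Vz(t)=z(t)+\int_0^tk(s)z(t-s)\,ds$ is invertible on $C[0,1]$. With $B(0)=0$, equation (4) on $[0,1]$ reads $VX_1^{(r)}=G(X_0)+\sigma B$, where
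$$G(x)(t)=x^{(r)}(1)+\int_0^1k(s)x^{(r)}(1-s)\,ds-\int_t^1k(s)x^{(r)}(1+t-s)\,ds+N(x;0,t).$$
The map $G:E\to C[0,1]$ is continuous. It sends bounded sets to bounded equicontinuous sets, because $N$ is regular and $k\in L^1$. Define $F$ by
$$F(x)^{(r)}=V^{-1}G(x),\qquad F(x)^{(j)}(0)=x^{(j)}(1)\quad(j<r).\tag{13}$$
Then H3 and H4 hold. The innovation is the element of $Z$ whose $r$-th derivative is $\sigma V^{-1}B$, so H2 holds too. ∎

**Proof of Proposition 5.1:** We write $N(x)$ for the value of $N$ over the whole interval on which $x$ is given. On a constant path $y$, additivity and continuity give $N(y;0,t)=t\,b_0(y)$ with $b_0$ continuous. After subtracting $\int b_0(x)$, we may assume that $N$ vanishes on constants.

*The case $r=0$.* Let $x\in C[0,t]$ and $0<\delta<1$. Cut the accelerated path $x(\cdot/\delta)$ into $n$ equal pieces, and insert a pause of length $(1-\delta)t/n$ after each. The pauses do not change $N$, and the resulting paths converge uniformly to $x$. So $N(x)=N(x(\cdot/\delta))$. By regularity this tends to zero with $\delta$, and thus $N=0$. The converse is clear.

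*The case $r=1$.* Let $a$ be the continuous function whose increments are the values of $N$ along the path $x(u)=u$. After subtracting $[a(x)]_s^t$, we may assume that $N$ also vanishes on segments of slope one.

Extend $N$ by additivity to continuous, piecewise $C^1$ paths. The corners of such a path can be rounded by interpolating $x'$ linearly on short intervals. This changes $N$ arbitrarily little, by regularity on those intervals and by continuity elsewhere. Consequently:

(i) $N$ is bounded on piecewise $C^1$ paths of duration one with $|x|,|x'|\le R$.

(ii) If $x$ is $C^1$, the $x_n$ are piecewise $C^1$, their durations converge to that of $x$, and $(x_n,x_n')\to(x,x')$ uniformly, then $N(x_n)\to N(x)$.

Fix $R\ge1$ and consider paths with $|x|,|x'|\le R$. A closed path of duration $h\le1$ can be repeated $\lfloor1/h\rfloor$ times and completed by a pause. By (i), it satisfies $|N|\le C_Rh$. If also $|x'|\le\delta$, then (ii) and the compactness of $[-R,R]$ give $|N|\le\omega_R(\delta)h$, where $\omega_R(\delta)\to0$ as $\delta\to0$.

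A segment of slope $-1$ can be closed by one of slope $1$, and any short path can be closed by a segment of slope $\pm1$. Enlarging $C_R$ and using additivity, we get
$$|N(x;s,t)|\le C_R(t-s).\tag{14}$$
A short path with $|x'|\le\delta^2\le1$ can instead be closed by a segment of slope $\pm\delta$. This gives
$$|N(x;s,t)|\le\big(2\omega_R(\delta)+C_R\delta\big)(t-s)\qquad\text{if }|x'|\le\delta^2.\tag{15}$$

The next step follows the usual pattern of representation theorems for local functionals; compare Buttazzo and Dal Maso (1983). By (14), for each rational $v\ne0$ there is a Borel function $\beta(\cdot,v)$ such that $N=\int_I\beta(y,v)\,dy$ on the segment of slope $v$ with range $I$. Outside a null set of $y$, the function $|v\beta(y,v)|$ obeys the bounds supplied by (14) and (15).

Let $w$ be continuous and nonvanishing on a compact interval $I$, and let $x^w$ be the path which crosses $I$ with $x'=w(x)$. If rational step functions $w_n$ converge uniformly to $w$, then (ii) gives
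$$\int_I\beta(y,w_n(y))\,dy\longrightarrow N(x^w).\tag{16}$$
The same holds for measurable rational-valued $w_n$. Indeed, outside sets of arbitrarily small measure they coincide with rational step functions which still converge uniformly to $w$.

We claim that for almost every $y$, the function $\beta(y,\cdot)$ extends continuously to $\mathbb R\setminus\{0\}$. Suppose not. The measurable selection theorem and Lusin's theorem then provide a continuous nonvanishing $w$ such that $\beta(y,\cdot)$ has positive oscillation at $w(y)$ for a set of $y$ of positive measure. Choose measurable rational $w_n\to w$ uniformly, first along the upper limit of $\beta(y,\cdot)$ and then along the lower limit. By dominated convergence the two choices give different limits in (16), a contradiction.

Put $b(y,v)=|v|\beta(y,v)$, with $b=0$ when $v=0$ or $y$ is exceptional. By (16) and a change of variable, $N=\int b(x,x')$ on intervals where $x'\neq0$. By (14), the function $t\mapsto N(x;0,t)$ is locally Lipschitz, and by (15) its derivative vanishes wherever $x'=0$. So the integral formula holds on every interval. Finally, (15) shows that $b(y,v)\to0$ as $v\to0$, locally uniformly in $y$. Restoring $a$ and $b_0$ gives the stated form.

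Conversely, such a functional is clearly regular, and only the continuity of the integral needs proof. Let $x_n\to x$ in $C^1$. Cover $\{|x'|\ge\delta\}$ by finitely many disjoint closed intervals on which $x'\ne0$. On these, substitute $y=x_n(u)$ and use dominated convergence. On the remaining set, the continuity of $b$ at the points $(y,0)$ makes the error uniformly small when $\delta$ is small and $n$ is large. ∎

**Proof of Proposition 5.2:** By the sufficiency part of Theorem 5.1,
$$\eta(t)=\sigma V^{-1}B(t)=\int_0^tg(t-s)\,dB(s),$$
where $g=\sigma V^{-1}1$ is continuous and $g(0)=\sigma$. The derivative of $\mathbb E\,\eta(s)\eta(s+h)$ at $s=0$ is $\sigma g(h)$. So the covariance of the innovations determines $\sigma$ and $g$. It then determines $k$, by the relation $k*g=\sigma-g$ and Titchmarsh's theorem.

The conditional law of $X_1$ given $X_0$ determines this covariance. It also determines $F$ almost everywhere, hence everywhere by Lemma 7.2. Finally, (13) determines $N$. ∎

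**Proof of Theorem 5.2:** Suppose that $F=A$ is linear. After centering the innovations $F$ is affine, and so is $N$ by (9). The constant part of $N$ is a multiple of $t-s$. Let $N_0$ be its linear part.

On test functions, $x\mapsto N_0(x;-\infty,\infty)$ is a shift invariant distribution, so it equals $b_0\int x$. After subtracting $b_0\int_s^t x$ from $N_0$, the distribution
$$x\mapsto N_0(x;-\infty,0)=-N_0(x;0,\infty)$$
has order at most $r$ and is supported at $0$. It thus equals $\sum_{j\le r}b_{j+1}x^{(j)}(0)$, and regularity forces $b_{r+1}=0$. The linear part of $N$ is therefore $\int_s^t\sum_{j\le r}b_jx^{(j)}$. By (13), $A$ is the solution operator, over one unit of time, of the corresponding homogeneous equation (4) without noise.

The nonzero eigenvalues of $A$ are the numbers $e^z$ with $\chi(z)=0$. Indeed, $e^{zt}$ solves the homogeneous equation exactly when $\chi(z)=0$. Conversely, for an eigenvalue $\rho\neq0$, the solutions with $x(t+1)=\rho\,x(t)$ form a nonzero, finite-dimensional, shift invariant space. Such a space contains an exponential.

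Suppose that the spectral radius is at least one. Since $A$ is compact, there is a complex linear form $\ell\ne0$ with $\ell\circ A=\rho\,\ell$ and $|\rho|\ge1$. Given $X_0$, the variable $\ell(X_n)$ is Gaussian with variance at least $n\,\mathbb E|\ell(\varepsilon)|^2$. Stationarity forces $\ell(\varepsilon)=0$, so Lemma 7.2 gives $\ell(x)=c\cdot Jx(0)$ for some vector $c$. Then $c\cdot Jx(1)=\rho\,c\cdot Jx(0)$ for all $x$, whence $c=0$. This is a contradiction.

Hence the spectral radius is smaller than one, and $\chi$ has no zero with $\operatorname{Re}z\ge0$. Up to a deterministic term, $X_i=\sum_{j\ge0}A^j\varepsilon_{i-j}$, so $\xi$ is Gaussian. Differentiating (4) in the sense of distributions shows that the filter with transfer function $\chi(i\lambda)$ turns $\xi-\mathbb E\xi$ into $\sigma B'$. This gives the spectral density.

Conversely, let $\chi$ have no zero in the closed right half-plane. The operator $A$ defined by (13) is compact, and its spectral radius is smaller than one by the description of its eigenvalues. Given a Brownian motion, the series above defines curves which join into an adapted Gaussian solution $\xi$ of (4). Since $\|A^n\|\to0$, it is the only solution for which the sequence $(X_i)$ is tight. For every real $h$, the process $\xi(\cdot+h)$ is therefore the same function of the shifted Brownian increments. So H1 holds, and $\xi$ satisfies H2–H4 with the stated spectral density. ∎
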